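# TRANSFER LEARNING WITH A TIGHT NORM CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural and kernel bandit algorithms are given an upper bound on the RKHS norm of the reward. In existing guarantees, loosening this bound by a constant factor costs a constant factor. We show that its tightness can decide the regret exponent, because source labels reveal how much of the permitted norm has already been spent. For every Sobolev kernel on the sphere, we determine up to logarithms the best regret on smoother rewards subject to a worst-case guarantee. The answer depends on the slack in the norm bound, the task mismatch, and the rate for estimating a quadratic functional. For the deep ReLU neural tangent kernel in dimension $d$, with a tight bound and no mismatch, $T^{1/d}$ source labels let one policy attain the minimax rates of both the kernel ball and any prescribed smoother class. With a bound that is one percent too large, nearly $T$ labels are needed for any polynomial gain. We also determine the frontier without source data. There, an exact norm removes the known cost of adaptation, for every smoother class, precisely when the kernel's Matérn smoothness is at most half the dimension of the sphere.

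## 1 INTRODUCTION

A source predictor saves exploration only to the extent that the learner can trust it. Transfer-NeuralUCB (Anonymous, 2027) expresses this trust through a certified bound $S_*$ on the norm of the residual between the target reward and the source predictor. The bound is computed from two supplied numbers: a bound $B_{\rm src}$ on the norm of the source reward and a mismatch certificate $\epsilon$. Remark D.5 of that paper observes that $S_*\ge B_{\rm src}$, however many source labels are available.

There is a reason for this floor. A reward may contain a narrow spike between the source points, and only the norm bound limits its height. But the spike must fit within the part of the norm bound that the rest of the reward leaves unused, and that part can be estimated. This suggests a question: *how does the value of a source sample depend on the tightness of $B_{\rm src}$?*

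We answer it with **Audit-UCB** and matching lower bounds. The algorithm uses the source sample to bound the unused norm. It explores just enough to exclude the spikes that this norm permits, and delegates the other rounds to a learner suited to smooth rewards. For the ReLU neural tangent kernel (NTK), $B_{\rm src}=1$, and $N\le\sqrt T$ source labels, the additional regret required to remain minimax optimal is

$$\big(\text{slack}+\text{mismatch}^2+N^{-\beta}\big)^{d-1}\;T^{1-1/(2d)}.$$

Here the slack is $1-\|r_{\rm src}\|^2$, and $N^{-\beta}$ is the rate for estimating $\|r_{\rm src}\|^2$. The source sample therefore multiplies the cold-start regret by a power of $1/N$, even when $N$ is far below $T$.

Appendix A discusses earlier work and credits the techniques we borrow.

## 2 PROBLEM SETTING

### 2.1 Notation and learning phases

**Notation.** Actions lie on the unit sphere $\mathbb S\subset\mathbb R^d$, of dimension $D=d-1\ge2$. Integrals and $\|\cdot\|_2$ refer to the uniform probability measure. Let $\Pi_j$ project onto spherical harmonics of degree $j$, and put $\|f\|_{(a)}^2=\sum_j(1+j)^{2a}\|\Pi_jf\|_2^2$. We write $\ell=\log T$ with $T\ge3$. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\ell$.

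**Source phase.** The learner sees $Y_i^0=r_{\rm src}(Z_i)+\xi_i$ for $i\le N$, with independent uniform $Z_i$.

**Online phase.** In round $t\le T$ it sees a compact set $\mathcal A_t\subseteq\mathbb S$, plays $z_t\in\mathcal A_t$, and observes $Y_t=r_{\rm tar}(z_t)+\eta_t$. The sets are fixed in advance, and all noises are independent standard Gaussians. The regret is

$$R_T=\sum_{t\le T}\Big[\max_{\mathcal A_t}r_{\rm tar}-r_{\rm tar}(z_t)\Big].$$

### 2.2 Kernel and certificates

**Kernel.** The kernel $k$ is rotation invariant, with eigenvalue

$$\mu_j\asymp(1+j)^{-2s},\qquad s=\nu+D/2,\quad\nu>0,$$

on harmonics of degree $j$. Thus $\nu$ is its Matérn smoothness. The ReLU NTK of depth at least three has $\nu=1/2$ and $s=d/2$ (Bietti & Bach, 2021; Haas et al., 2023).

Let $\mathcal H$ be the RKHS and $A=\sum_j\mu_j^{-1}\Pi_j$, so that $\langle f,f'\rangle_{\mathcal H}=\int f'Af$ for smooth $f$. Fix $\kappa\ge1$ with $k(z,z)\le\kappa^2$.

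We also use a local seminorm. Let $[f]_\nu$ be the least $\Lambda$ such that, on every cap of radius $h\le1$, $f$ is within $\Lambda h^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$ in normal coordinates at the center.

**Certificates.** We take $B_{\rm src}=1$. For a known $E\in[0,1]$, the certified instances are

$$\mathcal F=\{(r_{\rm src},r_{\rm tar}):\ \|r_{\rm src}\|_{\mathcal H}\le1,\ \|r_{\rm tar}-r_{\rm src}\|_{\mathcal H}\le E\}.$$

The design-weighted norm of Anonymous (2027) lies between $\sqrt{\lambda_{\rm src}}$ and $\sqrt{\lambda_{\rm src}+\kappa^2}$ times the RKHS norm, where $\lambda_{\rm src}$ is the source ridge. Under that paper's certificate, our upper bounds therefore hold with $E=\epsilon/\sqrt{\lambda_{\rm src}}$ and our lower bounds with $E=\epsilon/\sqrt{\lambda_{\rm src}+\kappa^2}$.

A policy is **$\Delta$-safe** if $\mathbb ER_T\le T\Delta$ for every instance in $\mathcal F$ and every sequence of candidate sets.

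## 3 AUDIT-UCB

The algorithm takes a tolerance $\Delta$ and a *delegate* $\mathsf B$, which can be any bandit policy that uses no source data.

### 3.1 Initialization: auditing the source norm

Split the source sample into two parts of size $n=\lfloor N/2\rfloor$, and put $\tau=\sqrt{\ell/n}$. Call an integer $J\ge1$ *admissible* if $J^{2s+D/2}\tau^2\le1$. Let $K_J$ be the kernel of $\sum_{j\le J}\Pi_j$. For each admissible $J$, compute

$$g_{b}=\frac1n\sum_{i\in\text{part }b}Y_i^0K_J(Z_i,\cdot)\qquad(b=1,2),$$

$$m_J=C_1\tau\big(\|Ag_1\|_2+\|Ag_2\|_2\big)+C_1J^{2s+D/2}\tau^2,\qquad \widehat S_J^2=\big(1-\langle g_1,g_2\rangle_{\mathcal H}+2m_J\big)_+.\tag{1}$$

The inner product estimates the squared norm spent on degrees up to $J$, and $m_J$ is its margin of error.

Let $\widehat S$ be the smallest $\widehat S_J$, and let $g$ be the corresponding $g_1$. If no $\widehat S_J$ is below one, use $\widehat S=1$ and $g=0$. Set $\Lambda=C_2(\widehat S+E)$. The large constants $C_1,C_2$ depend only on $k$.

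### 3.2 Checking and delegating on the target task

The residual $r_{\rm tar}-g$ is estimated at accuracies $\delta_j=2^j\delta_0$ for $0\le j<j_*$, where $j_*$ is the first index with $\delta_{j_*}\ge4\kappa$.

Put $\zeta_j=c_0\delta_j/\sqrt\ell$ for a small constant $c_0$, and let $h_j$ be the largest $h\le1$ with $\Lambda h^\nu\le\zeta_j$. Level $j$ partitions $\mathbb S$ into $O(h_j^{-D})$ cells, each inside a cap of radius $h_j$. On a cell, $\phi(z)$ lists the monomials of degree at most $\lfloor\nu\rfloor$ in the normal coordinates divided by $h_j$. It is scaled by a constant so that $\|\phi\|\le1$.

A cell holding $n'$ observations keeps

$$V=I+\sum\phi(z_t)\phi(z_t)^\top,\qquad\widehat\theta=V^{-1}\sum\phi(z_t)\big(Y_t-g(z_t)\big),$$

$$w(z)=\zeta_j+\big(C\sqrt\ell+\zeta_j\sqrt{n'}\big)\|\phi(z)\|_{V^{-1}}.\tag{2}$$

Let $j(z)$ be the smallest level at which the cell of $z$ has $w(z)\le\delta_j/2$. Using that cell, define

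$$U(z)=g(z)+\phi(z)^\top\widehat\theta+\delta_{j(z)}/2.$$

If there is no such level, set $j(z)=j_*$ and $U(z)=2\kappa$.

**Algorithm 1 (Audit-UCB).** Compute $(g,\Lambda)$. Set $\delta_0=\Delta/8$ and open an account at zero. In each round, find $z^+\in\arg\max_{\mathcal A_t}U$ and apply the first rule that fits.

1. *Check.* If $j(z^+)\ge1$, play $z^+$ and store the observation in its cell at level $j(z^+)-1$.
2. *Delegate.* If the account is at most $3T\delta_0$, let $\mathsf B$ play this round, and add $U(z^+)-Y_t$ to the account.
3. *Fall back.* Play $z^+$.

Cells see only check rounds, and $\mathsf B$ sees only delegated rounds. An infinite candidate set is first replaced by a fine finite net. Since balls of $\mathcal H$ are equicontinuous, this costs at most $1$ in total.

## 4 REGRET ANALYSIS

### 4.1 Assumptions and main results

Fix a smoothness $a>s$ and a radius $L$ exceeding a constant that depends on $k$ and $a$. Constants $c,C$ depend only on $k,a,L$.

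**Definition 4.1 (Complexities).** For $\varsigma\in[0,1]$, the smooth instances with slack at most $\varsigma^2$ are

$$\mathcal G=\{(r_{\rm src},r_{\rm tar})\in\mathcal F:\ \|r_{\rm src}\|_{(a)},\|r_{\rm tar}\|_{(a)}\le L,\ \ \|r_{\rm src}\|_{\mathcal H}^2\ge1-\varsigma^2\}.$$

The *safe regret* is

$$\mathfrak R(\Delta)=\inf_{\Delta\text{-safe policies}}\ \sup_{\mathcal G,\,(\mathcal A_t)}\mathbb ER_T.$$

Put

$$\Psi_a=T^{\frac12+\frac D{4a}},\qquad P_\Delta(\rho)=\frac1\Delta\Big(\frac\rho\Delta\Big)^{D/\nu},\qquad\beta=\min\Big\{\frac12,\frac{4(a-s)}{4a+D}\Big\}.$$

For $N\le T$, the minimax regret over $\mathcal F$ is $\widetilde\Theta(\Psi_s)$, by Proposition 4.6 and Lemma 4.7. Let $\Delta_*=C_0\ell\,\Psi_s/T=C_0\ell\,T^{-\nu/(2s)}$ with $C_0$ large. A $\Delta_*$-safe policy is thus minimax optimal up to a logarithm.

**Theorem 4.2 (Safe regret with a source sample).** *Let $1\le N\le T$ and $\Delta_*\le\Delta\le1$, and put*

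$$S^2=\varsigma^2+E^2+N^{-\beta}.$$

*Then*

$$\mathfrak R(\Delta)=\widetilde O\big(\Psi_a+P_\Delta(S)\big),$$

*and Audit-UCB attains this without knowing $\varsigma$. If $N\Delta\le\max\{\Psi_a,cP_\Delta(S)\}$, and in particular if $N\le\sqrt T$, then*

$$\mathfrak R(\Delta)\ge c\big(\Psi_a+P_\Delta(S)\big).$$

**Theorem 4.3 (Safe regret without a source sample).** *Let $N=0$ and $E=0$, and restrict the problem to $\mathcal A_t=\mathbb S$ for all $t$. For $\Delta_*\le\Delta\le1$,*

$$\mathfrak R(\Delta)=\widetilde\Theta\Big(\Psi_a+P_\Delta(\varsigma)+\Delta^{-\frac{4(\nu+D)}{4\nu+D}}\Big).$$

We draw three consequences.

• **What is a tight certificate worth?** For the ReLU NTK and $N\le\sqrt T$,

$$\mathfrak R(\Delta_*)=\widetilde\Theta\Big(T^{\frac12+\frac{d-1}{4a}}+\big(\varsigma^2+E^2+N^{-\beta}\big)^{d-1}\,T^{1-\frac1{2d}}\Big).$$

Put $\gamma=\frac1{2d}-\frac1{4a}$. Up to logarithms, the first term dominates exactly when $\varsigma^2+E^2\le T^{-\gamma}$ and $N\ge T^{\gamma/\beta}$. For every $a$,

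$$\frac\gamma\beta=\frac1d\max\Big\{1-\frac d{2a},\ \frac12+\frac{d-1}{8a}\Big\}<\frac1d .$$

For $d=6$ and large $a$, a sample of $T^{1/6}$ labels lowers the regret exponent from $11/12$ to nearly $1/2$. In contrast, for any fixed $\varsigma>0$, the safe regret stays at $\widetilde\Theta(T^{1-1/(2d)})$ for all $N\le c\,\varsigma^{2D}T/\ell^{2d}$.

• **Which property of the source sample matters?** The exponent $\beta$ is that of quadratic functional estimation (Bickel & Ritov, 1988). It differs from the classical exponent $2(a-s)/(2a+D)$ for the squared RKHS error of the best source predictor. It is larger when $a<2s+D/2$ and smaller when $a>2s+D/2$. Thus the accuracy of the norm estimate, rather than that of the predictor, sets the cost of exploration.

• **Comparison with the impossibility of adaptation.** For $\varsigma\asymp1$, Theorem 4.3 gives the familiar polynomial cost of adapting to smoothness (Locatelli & Carpentier, 2018; Hadiji, 2019; Liu & Singh, 2023). For $\varsigma=0$ and $\Delta=\Delta_*$, only the third term can exceed $\Psi_a$. Its exponent in $T$ is

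$$\frac{4\nu(\nu+D)}{(2\nu+D)(4\nu+D)},$$

which is at most $1/2$ if and only if $\nu\le D/2$. For such kernels, including the ReLU NTK, an exact norm makes adaptation to any prescribed smoother class free. For $\nu>D/2$ and large $a$, a polynomial cost remains.

### 4.2 Proof, part I: from the audit to regret

**Lemma 4.4 (Audit).** *Let $1\le N\le T$. On each instance in $\mathcal F$, with probability at least $1-C/T$,*

$$\|r_{\rm tar}-g\|_\infty+[r_{\rm tar}-g]_\nu\le\Lambda.\tag{3}$$

*On the same event, instances in $\mathcal G$ have $\widehat S^2\le\varsigma^2+C(\ell/N)^\beta$.*

**Lemma 4.5 (Checks).** *Let $\nu>0$ be arbitrary. Suppose that $\|r_{\rm tar}\|_\infty\le2\kappa$, that (3) holds with $\Lambda\le C$, and that $1/T\le\delta_0\le1$. With probability at least $1-C/T$, we have $0\le U(z)-r_{\rm tar}(z)\le\delta_{j(z)}$ for all rounds and all $z$, and the check rounds incur regret at most*

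$$C\ell^2\delta_0^{-1}\big(1+\Lambda\sqrt\ell/\delta_0\big)^{D/\nu}.\tag{4}$$

Both lemmas are proved in Appendix C.

**Proposition 4.6 (Any delegate).** *Let $\Delta_*\le\Delta\le1$. For every delegate, Audit-UCB has $\mathbb ER_T\le\frac78T\Delta$ on $\mathcal F$. Suppose that the instance is in $\mathcal G$, and that $\mathsf B$ has expected regret at most $W$ on $r_{\rm tar}$ for every fixed sequence of at most $T$ candidate sets. Then*

$$\mathbb ER_T\le2W+\widetilde O\big(1/\Delta+P_\Delta(S)\big).$$

*Proof.* The type of a round is determined before its noise is drawn. We may therefore draw the noises of the three types from independent streams.

Work on the events of Lemmas 4.4 and 4.5, and on the event that the first $T$ partial sums of the delegated stream are at most $\sqrt{6T\ell}\le T\delta_0$ in absolute value. The complement contributes $O(1)$ to expected regret.

Outside check rounds,

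$$\max_{\mathcal A_t}r_{\rm tar}\le U(z^+)\le r_{\rm tar}(z^+)+\delta_0.$$

Hence fallback rounds cost at most $T\delta_0$. Also, the account minus the delegated regret always lies in $[-T\delta_0,2T\delta_0]$. Applying this just before the last delegated round bounds the delegated regret by $4T\delta_0+4\kappa$. Since $\Lambda\le2C_2$, the bound (4) is at most $T\delta_0$ for large $C_0$. The total is at most $6T\delta_0+C\le\frac78T\Delta$.

If a fallback round occurs, the delegated regret exceeds $T\delta_0$. The fallback regret therefore never exceeds the delegated regret. Given the source sample and the check stream, the sequence of non-check rounds is fixed, and $\mathsf B$ plays a prefix of it. Its expected regret is thus at most $W$. Substituting the bound on $\widehat S$ into (4) completes the proof. □

**Upper bound in Theorem 4.2.** Let $\mathsf B$ use the scores of Section 3.2 with $g=0$, smoothness $\nu'=a-D/2$, $\Lambda=CL$, and $\delta_0=T^{-\nu'/(2a)}$, and let it always play $z^+$. On $\mathcal G$, fact (B2) gives (3) for these parameters. By Lemma 4.5,

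$$W\le T\delta_0+\widetilde O\big(\delta_0^{-1-D/\nu'}\big)=\widetilde O(\Psi_a).$$

Now apply Proposition 4.6, noting that $1/\Delta\le\sqrt T$. □

**Upper bound in Theorem 4.3.** Put $Q=\Delta^{-4(\nu+D)/(4\nu+D)}$. Play uniformly for $N=\lceil\Psi_a+Q\rceil$ rounds, and use these observations as the source sample.

Because $\Psi_a\le\Psi_s$ and $Q\le\Delta^{-1-D/\nu}$, these rounds cost at most $4\kappa N\le T\Delta/8$ for large $C_0$. The policy is therefore $\Delta$-safe.

It remains to bound $P_\Delta(N^{-\beta/2})$. If $\beta=1/2$, it is at most $P_\Delta(Q^{-1/4})=Q$. Otherwise it is at most $N^{-\beta D/(2\nu)}\Psi_s$, which is at most $\Psi_a$ once $N\ge T^{\frac\nu s(\frac12+\frac D{8a})}$. This holds because $N\ge\Psi_a$. □

### 4.3 Proof, part II: unaudited norm forces exploration

Fix disjoint caps $O_1,\dots,O_4$. Let $\psi\le0$ be smooth and supported in $O_1$, with $\|\psi\|_{\mathcal H}=1$. Let $\chi$ be smooth and supported in $O_2$, with $0\le\chi\le1$ and $\chi(x_0)=1$ at the center $x_0$. The next three lemmas are proved in Appendix D.

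**Lemma 4.7 (Unconstrained regret).** *For $N\le T$, every policy has expected regret at least $c\Psi_a$ on some instance in $\mathcal G$. This holds for a suitable fixed finite candidate set, and also for $\mathbb S$. The same is true with $(\Psi_s,\mathcal F)$ in place of $(\Psi_a,\mathcal G)$.*

**Lemma 4.8 (Forced exploration).** *There are constants $C_3,c_3$ with the following property. Suppose $\Delta\ge\Delta_*$ and*

$$C_3\Delta\le\rho^2\le1/4,\qquad N\Delta\le c_3P_\Delta(\rho).\tag{5}$$

*Then there are rewards $u^\pm=t^\pm\psi+4\Delta\chi$ with*

$$\|u^-\|_{\mathcal H}^2=1-\rho^2,\qquad\|u^+\|_{\mathcal H}=1,\qquad t^\pm\in[\tfrac12,2],\qquad|t^+-t^-|\le2\rho^2.$$

*There are also a finite set $\mathcal A$ with $x_0\in\mathcal A\subset O_2\cup O_3$, and an integer $n_0\ge cP_\Delta(\rho)/\Delta$, such that the following holds. Offer a fixed superset of $\mathcal A$ in every round, and let $\mathcal E$ be the event that at least $n_0$ actions fall in $O_3$. Every $\Delta$-safe policy has $\Pr(\mathcal E)\ge3/8$ on $(u^-,u^-)$. If $\rho\le E$, the same holds on $(u^+,u^+)$.*

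**Lemma 4.9 (Undetectable slack).** *There is $c_4\le1/4$ with the following property. Suppose that (5) holds, $N\ge1$, and $\rho^2\le c_4N^{-\beta}$. Then there is a prior on rewards $r$ such that $(r,r)\in\mathcal G$ and $r=u^-$ on $O_2\cup O_3$. Under this prior, the law of the source sample is within total variation $1/8$ of its law under $u^-$.*

We will also use the implication

$$\rho^2<C_3\Delta\quad\Longrightarrow\quad P_\Delta(\rho)\le C\Delta^{-s/\nu}\le C\sqrt T.\tag{6}$$

**Lower bound in Theorem 4.2.** Take $\rho^2=c_4\max\{\varsigma^2,E^2,N^{-\beta}\}\asymp S^2$. If (5) fails, then (6) or the hypothesis on $N\Delta$ gives $P_\Delta(S)\le C\Psi_a$, and Lemma 4.7 suffices.

Otherwise, offer $\mathcal A$ and distinguish three cases.

- If the maximum is $\varsigma^2$, then $(u^-,u^-)\in\mathcal G$.
- If it is $E^2$, use $(u^+,u^+)\in\mathcal G$.
- If it is $N^{-\beta}$, use the prior of Lemma 4.9. Given the source sample, the interaction has the same law as under $u^-$, so $\Pr(\mathcal E)\ge3/8-1/8$.

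In each case $\Pr(\mathcal E)\ge1/4$, and every action in $O_3$ costs $4\Delta$. Some instance in $\mathcal G$ therefore has expected regret at least $\Delta n_0\ge cP_\Delta(S)$. Combine this with Lemma 4.7. □

**Lower bound in Theorem 4.3.** Lemma 4.7 gives the first term. Lemma 4.8 with $\rho=\varsigma/2$, together with (6), gives the second.

For the third, take $\rho=Q^{-1/4}/2$, so that $P_\Delta(\rho)\asymp\rho^{-4}\asymp Q$. By (6), we may assume (5). Under $u^+$, playing $z$ costs at least $|\psi(z)|/2$. The same action contributes at most $2\rho^4\psi(z)^2\le2\kappa\rho^4|\psi(z)|$ to the divergence from $u^-$. Hence

$$\mathrm{KL}(\Pr\nolimits_{u^+}\|\Pr\nolimits_{u^-})\le4\kappa\rho^4\,\mathbb E_{u^+}R_T.$$

If the right side exceeds $1/32$, the regret is at least $cQ$. Otherwise Pinsker's inequality gives $\Pr_{u^+}(\mathcal E)\ge1/4$, and the regret is at least $\Delta n_0\ge cQ$. □

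## 5 CONCLUSION

Source labels can certify that a norm bound is nearly exhausted, which excludes spikes at actions that were never sampled. The resulting cost of safety is governed by $\varsigma^2+E^2+N^{-\beta}$, and none of these three terms can be improved. The same audit also removes the floor on the certified residual norm of Transfer-NeuralUCB (Remark C.1).

The results have limits. The source design is uniform, and constants depend on the dimension. The lower bounds use polynomially many candidates per round. Audit-UCB works with the limiting kernel and local regression rather than a trained network, and its delegate is tuned to one smoother class.

## A RELATED WORK

**Offline-to-online bandits.** Cheung & Lyu (2024), Cai et al. (2024), Vijayan et al. (2026), Han et al. (2026), Chandak et al. (2026), and Anonymous (2027) quantify transfer through coverage and mismatch. In our setting, coverage alone cannot improve the worst-case rate while $N\le T$ (Lemma 4.7). The gain studied here has a different source and begins at much smaller $N$.

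**Kernel bandits and adaptation.** Worst-case rates are studied by Scarlett et al. (2017), Kassraie & Krause (2022), and Ma & Scarlett (2026). The closest results to ours are the adaptation lower bounds of Locatelli & Carpentier (2018), Hadiji (2019), and Liu & Singh (2023), whose hidden-spike argument underlies Lemma 4.8. Known ways around them include knowledge of the optimal value (Locatelli & Carpentier, 2018) and self-similarity (Gur et al., 2022; Cai et al., 2024). The instance-dependent lower bounds of Shekhar & Javidi (2022) concern rewards strictly inside the norm ball. We know of no earlier regret rates that track the approach to its boundary.

**Norm-aware error bounds.** Subtracting the fitted norm from a norm bound is the hypercircle principle (Golomb & Weinberger, 1959). Flynn & Reeb (2025) use the norm constraint to tighten sequential confidence bounds. Quadratic functional estimates underlie the confidence balls of Robins & van der Vaart (2006), and the random-sign prior of Lemma 4.9 is Ingster's (Ingster & Suslina, 2003). Section 3.2 combines the levels of Auer (2002), the local polynomials of Liu et al. (2021), and the misspecification radius of Zanette et al. (2020). We claim no novelty for Lemma 4.5 itself.

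## B IMPORTED RESULTS AND BASIC FACTS

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Suppose i.i.d. variables satisfy $\mathbb E|X|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$. With probability at least $1-2e^{-x}$, the mean of $n$ of them is within $\sqrt{2vx/n}+bx/n$ of $\mathbb EX$.

**Self-normalized bounds** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_t$ be predictable with $\|\phi_t\|\le1$, let $\eta_t$ be conditionally 1-sub-Gaussian, and put $V_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. With probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{t\le n}\phi_t\eta_t\Big\|^2_{V_n^{-1}}\le\log\det V_n+2\log(1/\delta).$$

Moreover, $\sum_{t\le n}\|\phi_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_n$ always holds.

In (B1) and (B2), $p$ is a spherical polynomial of degree at most $J$, where $J\ge1$.

**(B1)** By the addition theorem, $\|K_J(z,\cdot)\|_2^2\le CJ^D$. Hence $\|p\|_\infty\le CJ^{D/2}\|p\|_2$. Also, $\|Ap\|_2\le CJ^{2s}\|p\|_2$.

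**(B2)** For every $\nu>0$,

$$[p]_\nu\le J^\nu\|p\|_\infty,\qquad\|f\|_\infty+[f]_\nu\le C\|f\|_{(\nu+D/2)}.$$

Indeed, $p$ is a trigonometric polynomial on each great circle, so its $q$th derivative there is at most $J^q\|p\|_\infty$. Take $q=\lfloor\nu\rfloor+1$. On a cap of radius $h$, either the Taylor polynomial or zero approximates $p$ within $\min\{1,(Jh)^q\}\|p\|_\infty$. This proves the first bound.

For the second, split $f$ into dyadic blocks of degrees. By (B1), the block at scale $J$ has supremum at most $CJ^{-\nu}\|f\|_{(\nu+D/2)}$. Finally, $\sum_{J\text{ dyadic}}J^{-\nu}\min\{1,(Jh)^q\}\le Ch^\nu$.

**(B3)** Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. The *bump* of radius $h\le1$ at $x$ is $\varphi_{x,h}=\varphi(\mathrm{dist}(x,\cdot)/h)$, and $\|\varphi_{x,h}\|_2^2\asymp h^D$. Every linear combination $f$ of disjoint bumps of radius $h$ satisfies, for fixed $b\ge1$,

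$$\|f\|_{(b)}\asymp h^{-b}\|f\|_2.$$

The upper bound follows by differentiation for even integers $b$, and then by interpolation. The lower bound follows from $\|\nabla f\|_2\asymp h^{-1}\|f\|_2$ and $\|f\|_{(1)}\le\|f\|_{(b)}^{1/b}\|f\|_2^{1-1/b}$.

## C PROOFS OF LEMMAS 4.4 AND 4.5

### C.1 Lemma 4.4

Write $r=r_{\rm src}$, $r_J=\sum_{j\le J}\Pi_jr$, and $e_b=g_b-r_J$.

**Step 1 (linear statistics).** For a fixed $p$ of degree at most $J$, the integral $\int pe_b$ is the centered mean of $n$ copies of $Y^0p(Z)$. Since $|r|\le\kappa$,

$$\mathbb E|Y^0p(Z)|^q\le q!\,C^q\|p\|_2^2\|p\|_\infty^{q-2}.$$

Admissibility gives $J^{D/2}\tau\le1$. Bernstein's inequality and (B1) then yield, with probability at least $1-2T^{-3}$,

$$\Big|\int pe_b\Big|\le C\tau\|p\|_2.\tag{7}$$

Apply (7) to $p=K_J(z,\cdot)$ for $z$ in a $1/(2J)$-net, which has at most $CJ^D\le CT$ points. Since $e_b$ is Lipschitz with constant $J\|e_b\|_\infty$,

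$$\|e_b\|_\infty\le CJ^{D/2}\tau,\qquad\|Ae_b\|_2\le CJ^{2s+D/2}\tau.\tag{8}$$

**Step 2 (spent norm).** We have

$$\|r_J\|_{\mathcal H}^2=\langle g_1,g_2\rangle_{\mathcal H}-\int e_2Ag_1-\int e_1Ag_2+\int e_2Ae_1.$$

In each integral, condition on one part of the sample and apply (7) to the other. With (8), and for large $C_1\ge1$, this gives

$$\big|\langle g_1,g_2\rangle_{\mathcal H}-\|r_J\|_{\mathcal H}^2\big|\le m_J.$$

There are at most $T$ admissible degrees, so all these events hold together with probability at least $1-C/T$. By (1),

$$1-\|r_J\|_{\mathcal H}^2+m_J\ \le\ \widehat S_J^2\ \le\ 1-\|r_J\|_{\mathcal H}^2+3m_J.\tag{9}$$

**Step 3 (validity).** Orthogonality gives

$$1-\|r_J\|_{\mathcal H}^2=\big(1-\|r\|_{\mathcal H}^2\big)+\|r-r_J\|_{\mathcal H}^2.\tag{10}$$

Thus (9) implies $\|r-r_J\|_{\mathcal H}\le\widehat S_J$ and $J^s\tau\le\widehat S_J$. Decompose

$$r_{\rm tar}-g_1=(r_{\rm tar}-r)+(r-r_J)-e_1.$$

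By (B2) and (8), the three terms contribute at most $CE$, $C\widehat S_J$, and $CJ^s\tau$ to the left side of (3). This proves (3). In the default case $g=0$, it follows directly from (B2).

**Step 4 (size).** If $n<\ell$, the claim follows from $\widehat S\le1$. Otherwise take $J=\lfloor\tau^{-4/(4a+D)}\rfloor$, which is admissible because $a>s$. On $\mathcal G$,

$$\|r-r_J\|_{\mathcal H}^2\le CJ^{2s-2a},\qquad\|Ar_J\|_2\le C(1+J^{2s-a}).$$

Also, $\tau J^{2s-a}\le J^{2s-2a}+J^{2s}\tau^2$. Hence (8)–(10) give

$$\widehat S_J^2\le\varsigma^2+C\big(\tau+J^{2s-2a}+J^{2s+D/2}\tau^2\big)\le\varsigma^2+C(\ell/N)^\beta.\qquad\square$$

**Remark C.1 (A residual bound without the floor).** On the same event, for every admissible $J$,

$$\|r_{\rm tar}-g_1\|_{\mathcal H}\le E+\big(\widehat S_J^2+CJ^{2s+D}\tau^2\big)^{1/2}.$$

The right side is computable. Fix any source reward in the unit ball, and let $N/\ell\to\infty$. By (8)–(10), the minimum over $J$ tends to $E+(1-\|r_{\rm src}\|_{\mathcal H}^2)^{1/2}$. This requires no extra smoothness, whereas the bound $S_*$ of Anonymous (2027) never falls below one.

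### C.2 Lemma 4.5

On a level-$j$ cell, (3) gives a vector $\theta$ with $|r_{\rm tar}-g-\phi^\top\theta|\le\zeta_j$ throughout the enclosing cap. The polynomial $\phi^\top\theta$ is bounded by a constant on the rescaled unit ball, so $\|\theta\|\le C$.

Let $b_t$ be the approximation errors at the $n'$ stored points. Then

$$\widehat\theta-\theta=V^{-1}\Big(\sum\phi(z_t)\eta_t+\sum\phi(z_t)b_t-\theta\Big),\qquad\Big\|\sum\phi(z_t)b_t\Big\|_{V^{-1}}\le\zeta_j\sqrt{n'}.$$

Assignments to cells are predictable, $\log\det V\le C\ell$, and the number of cells is polynomial in $T$. The self-normalized bound and a union bound therefore give $|r_{\rm tar}-g-\phi^\top\widehat\theta|\le w$ in every cell and every round, with probability at least $1-C/T$. This proves the claim about $U$.

Suppose a level-$j$ cell ends with $n'$ observations. Each had $w>\delta_j/2$ when it was stored. Taking $c_0\le1/4$, squaring, and summing with the potential bound gives

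$$n'\delta_j^2/16\le C\ell\,(\ell+\zeta_j^2n').$$

For small $c_0$, this implies $n'\le C\ell^2/\delta_j^2$.

Since $z^+$ maximizes a valid upper bound, each of these rounds costs at most $\delta_{j+1}=2\delta_j$. Level $j$ has at most $C(1+\Lambda\sqrt\ell/\delta_j)^{D/\nu}$ cells. Summing over levels gives (4). □

## D PROOFS OF LEMMAS 4.7–4.9

### D.1 Lemma 4.7

Place $M\asymp T^{D/(2a)}$ disjoint bumps of radius $h=cT^{-1/(2a)}$ in $O_3$, with $M\ge4$. Offer any fixed set containing their centers $x_i$. For a small $c'>0$, put

$$v_i=\delta\varphi_{x_i,h},\qquad\delta=c'\sqrt{M/T}.$$

Then $\|v_i\|_2\le c'/\sqrt T$, and (B3) gives $\|v_i\|_{(a)}\le Cc'$. By rotation invariance, all $v_i$ have the same RKHS norm, which is at most $1/2$ for small $c'$.

Define

$$t=\big(1-\|v_i\|_{\mathcal H}^2\big)^{1/2},\qquad b_i=\int v_iA\psi,\qquad t_i=\sqrt{t^2+b_i^2}-b_i.$$

The reward $r_i=t_i\psi+v_i$ has RKHS norm exactly one, so $(r_i,r_i)\in\mathcal G$. Moreover, $|t_i-t|\le2|b_i|\le Cc'/\sqrt T$.

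Let $T_i$ count the actions in bump $i$. Under the reference reward $t\psi$, some $i$ has $\mathbb ET_i\le T/M$, and hence $\Pr(T_i<T/2)\ge1/2$. The divergence from the reference to $r_i$, including the source sample, is at most

$$\frac{\delta^2(T+N)}{2M}+C(T+N)(t_i-t)^2\le Cc'^2.$$

For small $c'$, Pinsker's inequality gives $\Pr_{r_i}(T_i<T/2)\ge1/4$. Since $\psi\le0$, every action outside bump $i$ costs at least $\delta$. The regret is at least $\delta T/8\ge c\Psi_a$.

The argument also applies with $a=s$, and then yields instances in $\mathcal F$. □

### D.2 Lemma 4.8

**Step 1 (reference rewards).** For large $C_3$, we have $\|4\Delta\chi\|_{\mathcal H}\le1/4$. The function $q(t)=\|t\psi+4\Delta\chi\|_{\mathcal H}^2$ then satisfies $q(1/2)\le9/16$, $q(2)>1$, and $q'\ge1/2$ on $[1/2,\infty)$. This gives the required $t^\pm$.

**Step 2 (spikes).** Let $h=C'(\Delta/\rho)^{1/\nu}$ and $v_i=8\Delta\varphi_{x_i,h}$. By (B3), for large $C'$,

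$$\|v_i\|_{\mathcal H}^2\le C\Delta^2h^{-2\nu}\le\rho^2/2.$$

Since $\Delta/\rho\le1/C_3$, increasing $C_3$ makes $h$ small. Thus $M\asymp(\rho/\Delta)^{D/\nu}$ disjoint spikes fit in $O_3$. Let $\mathcal A=\{x_0,x_1,\dots,x_M\}$. For large $C_3$ we also have

$$2|\langle u^-,v_i\rangle_{\mathcal H}|\le2\|Au^-\|_2\|v_i\|_2\le C\Delta\le\rho^2/2.$$

Consequently, $\|u^-+v_i\|_{\mathcal H}\le1$.

For the reference $(u^-,u^-)$, use the alternatives $(u^-+v_i,u^-+v_i)$. For the reference $(u^+,u^+)$ with $\rho\le E$, use $(u^+,u^++v_i)$. All alternatives lie in $\mathcal F$. Write $\Pr_0$ for the reference law and $\Pr_i$ for alternative $i$.

**Step 3 (change of measure).** Let $n_0=\lfloor c'M/\Delta^2\rfloor$ with $c'\le2^{-11}$. Since $M/\Delta^2\le C\Delta^{-2s/\nu}\le CT$, a small $c'$ ensures $n_0\le T/2$. This choice does not depend on $C_3$. Increasing $C_3$ ensures $n_0\ge1$, so $n_0\asymp P_\Delta(\rho)/\Delta$. A small $c_3$ in (5) then gives $N\le n_0$.

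Stop the interaction at the $n_0$th action in $O_3$, or at time $T$. The event $\mathcal E$ is determined by the stopped history. Since $\sum_iv_i^2\le64\Delta^2\mathbf 1_{O_3}$, the stopped laws satisfy

$$\sum_{i\le M}\mathrm{KL}(\Pr\nolimits_0\|\Pr\nolimits_i)\le32\Delta^2(n_0+N)\le M/32.$$

Hence some $i$ has $|\Pr_0(\mathcal E)-\Pr_i(\mathcal E)|\le1/8$.

Under alternative $i$, every action outside $O_3$ costs at least $4\Delta$. On $\mathcal E^c$, the regret is therefore at least $2T\Delta$. Safety forces $\Pr_i(\mathcal E)\ge1/2$, so $\Pr_0(\mathcal E)\ge3/8$. □

### D.3 Lemma 4.9

**Case $\beta=1/2$.** Take $r=u^+$. The divergence between the source samples is at most $2N\rho^4\|\psi\|_2^2\le Cc_4^2$. Pinsker's inequality gives the claim for small $c_4$.

**Case $\beta<1/2$.** Place $M\asymp h^{-D}$ disjoint bumps of radius $h=cN^{-2/(4a+D)}$ in $O_4$. For $\omega\in\{\pm1\}^M$, let $w_\omega$ be their sum with signs $\omega$. By (B3),

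$$\|w_\omega\|_{\mathcal H}\ge ch^{-s},\qquad\|w_\omega\|_{(a)}\le Ch^{-a}.$$

Choose $\bar b=C\rho h^s$ so that $\bar b\|w_\omega\|_{\mathcal H}\ge\rho$ for all $\omega$. One of the two functions $u^-\pm\bar bw_\omega$ then has RKHS norm at least one. By continuity, there is $b_\omega\in[-\bar b,\bar b]$ such that

$$r_\omega=u^-+b_\omega w_\omega$$

has norm exactly one.

Since $N^{-\beta}\asymp h^{2a-2s}$, we have $\bar b^2\le Cc_4h^{2a}$. For small $c_4$, it follows that $\bar b\le1$ and $\|b_\omega w_\omega\|_{(a)}\le1$. Thus $(r_\omega,r_\omega)\in\mathcal G$. Using $N\asymp h^{-2a-D/2}$, we also get

$$N\bar b^2\le Cc_4\sqrt M,\qquad N\bar b^4\le Cc_4^2.$$

Give $\omega$ the uniform prior, and let $\omega'$ be an independent copy. Let $\mathcal L$ be the likelihood ratio of the source sample under this mixture against $u^-$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $|\int w_\omega w_{\omega'}|\le|\omega^\top\omega'|/M$. These give

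$$\mathbb E_{u^-}\mathcal L^2=\mathbb E_{\omega,\omega'}\Big(\int e^{b_\omega b_{\omega'}w_\omega w_{\omega'}}\Big)^N\le e^{Cc_4^2}\;\mathbb E\exp\Big(Cc_4\frac{|\omega^\top\omega'|}{\sqrt M}\Big).$$

The variable $\omega^\top\omega'/\sqrt M$ is 1-sub-Gaussian. The right side therefore tends to one as $c_4\to0$, uniformly in $M$. The total variation is at most $\frac12(\mathbb E_{u^-}\mathcal L^2-1)^{1/2}$, which is at most $1/8$ for small $c_4$. □
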